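# Tail Probabilities of Reverse Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse logistic regression estimates ratios of normalizing constants from Monte Carlo samples of $m$ overlapping distributions. Geyer (1991) proved it consistent and asymptotically normal. We strengthen the normal limit to a finite-sample approximation of tail probabilities with a bound on the relative error. Let $R$ be the effective resistance between two of the distributions in the network of overlaps. Suppose that the samples are independent stationary Markov chains, uniformly ergodic in both directions of time, and that the first-order variance is at least a fixed multiple of $R$. Then, for $0\le t\le c/m$, the log ratio is overestimated by at least $t$ with probability $1-\Phi(\sqrt{2I(t)})$, up to a relative error $Cm(\sqrt R+t)$. Here $I(t)$ is a minimal Kullback–Leibler divergence. The constants depend only on the mixing and variance bounds, and there are families in which this order of error is attained. For independent draws, no estimator that is median unbiased for every dominating measure has a smaller tail probability, up to the same relative error. The main tool is a linearization with remainder of order $mR$. It holds for stationary chains with an absolute spectral gap and is unaffected by poor overlap elsewhere in the family.

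## 1 Introduction

A Markov chain sampler for a distribution $P_j$ needs only an unnormalized density $h_j$, and it does not reveal the constant

$$z_j=\int h_j\,d\mu .$$

These constants are required when samples from $P_1,\dots,P_m$ are pooled and reweighted. Their ratios are also of direct interest, as likelihood ratios, Bayes factors or exponentials of free energy differences. Geyer (1991) estimated them by regressing the label of each sample point on its position. He proved strong consistency for ergodic samplers, and asymptotic normality when the score obeys a central limit theorem.

The same estimator appears in Bennett (1976) for $m=2$, in Vardi (1985) for biased sampling, and in Shirts and Chodera (2008) under the name MBAR. For independent draws it is asymptotically efficient when $\mu$ is regarded as unknown (Gill, Vardi and Wellner, 1988; Kong et al., 2003). The Markov chain theory has been developed by Doss and Tan (2014), Roy, Tan and Flegal (2018) and Li et al. (2023). These are limit theorems for a fixed family. They describe errors of the size of the standard deviation and do not determine the probability of a larger error.

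The closest finite-sample work is that of Micaletto (2026). For $m=2$ he proves Bernstein and Berry–Esseen bounds, with extensions to a reversible chain. For general $m$ and independent draws he expresses the variance of a log ratio through an effective resistance $R$, which in our normalization is of the order of the reciprocal sample size. His Theorem 13 linearizes the estimator with a remainder of order $m\sqrt{RR_{\max}}$, provided $mR_{\max}$ is small, where $R_{\max}$ is the largest resistance between any two distributions. His Theorem 14 shows that the leading error is optimal up to a constant factor.

Two questions remain. The first is whether one badly connected distribution, which makes $R_{\max}$ arbitrarily large, can spoil the estimate for a well connected pair. The second is how likely a large error actually is, and whether another estimator could make it less likely. A constant factor in the size of an error is a constant factor in the exponent of its probability, so existing bounds do not settle this.

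Theorem 1 answers the first question for stationary chains with an absolute spectral gap: $R_{\max}$ can be replaced by $R$ in both the hypothesis and the remainder. Theorem 2, the main result, gives

$$\mathbb P(\text{error}\ge t)=\bar\Phi\big(\sqrt{2I(t)}\big)\,\big\{1+O\big(m(\sqrt R+t)\big)\big\},\qquad 0\le t\le c/m,$$

where $\bar\Phi=1-\Phi$ is the normal tail. It assumes independent stationary chains, uniformly ergodic in both time directions, and a variance comparable to $R$. For a fixed family the range of $t$ reaches errors of exponentially small probability. Theorem 3 shows that for independent draws this probability is, to the same accuracy, the smallest available to a median unbiased estimator.

Relative-error approximations for general estimating equations are known from saddlepoint theory (Daniels, 1983; Jensen and Wood, 1998; Almudevar, Field and Robinson, 2000). They can be finer than ours, but they concern independent observations from a fixed model satisfying regularity conditions. The bounds here are uniform over the densities, their number and the sample sizes, and they allow discrete state spaces and Markov dependence.

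## 2 Reverse Logistic Regression

Let $m\ge2$ and $0<z_j<\infty$, and put $\psi_j=-\log z_j$. We discard the points where all $h_j$ vanish. The data are $X_{ij}$, $1\le i\le n_j$, and each $X_{ij}$ has marginal distribution $P_j$. Their joint law is $\mathbb P$. Write $n=(n_1,\dots,n_m)$, $|n|=\sum_j n_j$, and $\Gamma f=\int f\,d\Gamma$ for a measure $\Gamma$. The pooled sample and its mean are

$$\hat\Lambda=\sum_{j}\sum_i\delta_{X_{ij}},\qquad \Lambda=\sum_jn_jP_j .$$

At a trial value $\psi+a$, the probability assigned to label $j$ at the point $x$ is

$$p_j(x,a)=\frac{n_jh_j(x)e^{\psi_j+a_j}}{\sum_kn_kh_k(x)e^{\psi_k+a_k}} .$$

We abbreviate $p_j(\cdot,0)$ to $p_j$, so that $n_jP_j=p_j\Lambda$. Geyer's log likelihood is $\sum_{j,i}\log p_j(X_{ij},a)$. Up to an additive constant it equals $\ell(a;\hat\Lambda)$, where

$$\ell(a;\Gamma)=n\cdot a-\int\log\sum_kp_k(x)e^{a_k}\,d\Gamma(x).$$

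Number the distributions so that the quantity of interest is

$$\Delta=\psi_1-\psi_2=\log(z_2/z_1).$$

A weak link anywhere in the family can prevent the likelihood from having a maximizer, so we work with the profile

$$G(t;\Gamma)=\sup\{\ell(a;\Gamma):a_1=t,\ a_2=0\}.$$

The appendix shows that it is concave and differentiable for the measures we use. Let $\hat\Delta$ be any estimator such that $\hat\Delta-\Delta$ maximizes $G(\cdot\,;\hat\Lambda)$ over $[-\infty,\infty]$. When Geyer's estimator $\hat\psi$ exists, $\hat\psi_1-\hat\psi_2$ is such an estimator.

### 2.1 Identifiability

Join distributions $j$ and $k$ by a conductance $\omega_{jk}=\Lambda(p_jp_k)$. Geyer's identifiability condition then reads as follows.

**Condition A** *The graph with edges $\{j,k\}$ for which $\omega_{jk}>0$ is connected.*

For $u,w\in\mathbb R^m$ define the functions

$$\bar u=\sum_kp_ku_k,\qquad [u,w]=\sum_kp_ku_kw_k-\bar u\,\bar w ,$$

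and the Dirichlet form

$$\mathcal E(u,w)=\Lambda[u,w]=\sum_{j<k}\omega_{jk}(u_j-u_k)(w_j-w_k),\qquad \mathcal E(u)=\mathcal E(u,u).$$

The *voltage* $v$ minimizes $\mathcal E$ subject to $v_1=0$ and $v_2=1$, and the *effective resistance* is $R=1/\mathcal E(v)$. Truncation, the first-order conditions and the Cauchy–Schwarz inequality give

$$0\le v\le1,\qquad \mathcal E(v,u)=\frac{u_2-u_1}{R},\qquad (u_2-u_1)^2\le R\,\mathcal E(u). \tag{1}$$

The first-order error and its variance are

$$L=R\,(\hat\Lambda-\Lambda)\bar v,\qquad \sigma^2=\operatorname{Var}L .$$

This electrical form of the linear term is taken from Micaletto (2026). By his Lemma 12, $\sigma^2=R-1/n_1-1/n_2$ for independent draws.

### 2.2 Consistency

Finite-sample statements require a quantitative substitute for ergodicity. Put $V(f)=\sum_jn_j\operatorname{Var}_{P_j}f$.

**Condition B** *There is $\tau\ge1$ such that*

$$\log E\exp\{(\hat\Lambda-\Lambda)f\}\le\tau V(f)\qquad\text{whenever }\|f\|_\infty\le1/\tau .$$

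Independent draws satisfy this with $\tau=2$. For a stationary chain of length $N$ with absolute $L^2$ spectral gap $\gamma$, and a centered $f$ with $|f|\le b<\gamma/5$, Jiang, Sun and Fan (2018) prove

$$\log E\,e^{\sum_i f(X_i)}\le N\operatorname{Var}(f)\Big\{\frac{e^b-1-b}{b^2}+\frac{1-\gamma}{\gamma-5b}\Big\}.$$

Hence independent stationary chains with gaps at least $\gamma$ satisfy Condition B with $\tau=20/\gamma$.

**Theorem 1** *Assume Conditions A and B. Let $0<\delta<1$ and $\kappa=256\tau\{3m+\log(1/\delta)\}$. There is an event of probability at least $1-\delta$, not depending on which two distributions are compared, on which $\kappa R<1$ implies*

$$|\hat\Delta-\Delta|\le\sqrt{\kappa R}\qquad\text{and}\qquad|\hat\Delta-\Delta-L|\le4\kappa R .$$

This theorem and the next two are proved in the appendix. No assumption is made about the other resistances, and the other normalizing constants may be estimated arbitrarily badly.

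### 2.3 Normal Approximation

For tail probabilities we need stronger mixing and a variance that does not degenerate. Let $\Pi_j$ send a function to its mean under $P_j$.

**Condition C** *The $m$ samples are independent stationary Markov chains with transition operators $K_j$. There is an integer $k_0\ge1$ such that every $K_j^{k_0}-\Pi_j$ has norm at most $1/2$ on both $L^1(P_j)$ and $L^\infty(P_j)$.*

**Condition D** *$\sigma^2\ge\beta R$, where $\beta>0$.*

Condition C says that each chain and its time reversal are uniformly ergodic. It covers independent draws, reversible uniformly ergodic chains, and irreducible aperiodic chains on finite spaces.

For another law $\mathbb Q$ of the data, let $\Lambda_{\mathbb Q}=E_{\mathbb Q}\hat\Lambda$. Define

$$I(t)=\inf\{\mathrm{KL}(\mathbb Q\,\|\,\mathbb P):G'(t;\Lambda_{\mathbb Q})\ge0\}, \tag{2}$$

the infimum being over laws of finite divergence. This is the least divergence needed to make the procedure err by $t$ when it is applied to the mean of the pooled sample.

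**Theorem 2** *Assume Conditions A, C and D. There are $c,C>0$, depending only on $k_0$ and $\beta$, such that for $0\le t\le c/m$*

$$\Big|\mathbb P(\hat\Delta-\Delta\ge t)-\bar\Phi\big(\sqrt{2I(t)}\big)\Big|\le Cm\sqrt R\;e^{-I(t)} \tag{3}$$

*and*

$$\Big|I(t)-\frac{t^2}{2\sigma^2}\Big|\le\frac{Ct^3}{\sigma^2}. \tag{4}$$

*Consequently*

$$\left|\frac{\mathbb P(\hat\Delta-\Delta\ge t)}{\bar\Phi\big(\sqrt{2I(t)}\big)}-1\right|\le Cm\big(\sqrt R+t\big). \tag{5}$$

*For independent draws, (4) holds on the larger range $0\le t\le c$, and so does (3) with its right side multiplied by $e^{Cmt}$.*

Interchanging the labels 1 and 2 gives the lower tail. Along any sequence of problems with fixed $k_0$ and $\beta$, the theorem implies that $(\hat\Delta-\Delta)/\sigma$ is asymptotically standard normal as soon as $m^2R\to0$.

### 2.4 Optimality

Now let the draws be independent, and regard the dominating measure as the unknown, as Geyer (1991) and Kong et al. (2003) do. A measure $\mu'$ with $0<\int h_j\,d\mu'<\infty$ for all $j$ determines a law $\mathbb P_{\mu'}$ of the data and a log ratio $\Delta(\mu')$.

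**Theorem 3** *Assume independent draws and Conditions A and D. There are $c,C>0$, depending only on $\beta$, such that for $0\le t\le c/m$*

$$I(t)=\min\{\mathrm{KL}(\mathbb P_{\mu'}\,\|\,\mathbb P):\Delta(\mu')\ge\Delta+t\}. \tag{6}$$

*The minimum is attained at a measure $\mu_t$ with $1\le d\mu_t/d\mu\le e^{Ct}$ and $\Delta(\mu_t)=\Delta+t$. If an estimator $\tilde\Delta$ satisfies $\mathbb P_{\mu_t}\{\tilde\Delta\ge\Delta(\mu_t)\}\ge\frac12-\varepsilon$ for some $\varepsilon\ge0$, then*

$$\mathbb P(\tilde\Delta-\Delta\ge t)\ge\mathbb P(\hat\Delta-\Delta\ge t)-\big(Cm\sqrt R+\varepsilon\big)e^{-I(t)}. \tag{7}$$

*The estimator $\hat\Delta$ itself satisfies the hypothesis with $\varepsilon=Cm\sqrt R$.*

When $m(\sqrt R+t)$ is small, an estimator with median bias $\varepsilon=O(m\sqrt R)$ can therefore reduce the tail probability only by a fraction $O(m(\sqrt R+t))$.

The divergence in (6) is the one appearing in Bahadur's (1960) bound for consistent estimators. Kester and Kallenberg (1986) study the attainment of that bound in exponential families. The comparison with median unbiased estimators through the Neyman–Pearson lemma follows Pfanzagl (1970).

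## 3 Examples

Consider first Geyer's setting, in which the family is fixed and the fractions $n_j/|n|$ stay away from zero. Then $R$ is of order $1/|n|$. Under Condition B, Theorem 1 and the Borel–Cantelli lemma give strong consistency, and the linearization error is $O_p(1/|n|)$.

Suppose also that Condition C holds, as it does for independent stationary runs of irreducible aperiodic samplers of a finite Ising model, and that $|n|\sigma^2$ stays away from zero. Theorem 2 then describes three ranges.

- For $t/\sigma=o(|n|^{1/6})$, the ordinary approximation $\bar\Phi(t/\sigma)$ has relative error tending to zero.
- For every $t\to0$, the same is true of $\bar\Phi(\sqrt{2I(t)})$.
- For small fixed $t>0$, the probability is exponentially small, and $\bar\Phi(\sqrt{2I(t)})$ gives it within a factor $1+O(t)+o(1)$.

### 3.1 Parallel Bridges

The next family shows that the factor $m$ in Theorems 1 and 2 is needed. The state space consists of points $A_k,B_k$ for $3\le k\le m$. Let $P_1$ be uniform on the $A_k$ and $P_2$ uniform on the $B_k$. Let $P_k$ give masses $1/3$ and $2/3$ to $A_k$ and $B_k$. Take independent draws with

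$$n_1=2(m-2)N,\qquad n_2=(m-2)N,\qquad n_k=3N .$$

Every point has $\Lambda$-mass $3N$, and $\omega_{1k}=\omega_{2k}=2N/3$. Thus $v_k=1/2$, $R=3/\{(m-2)N\}$ and $\sigma^2=R/2$. Let $m,N\to\infty$ so that $m\sqrt R\to\epsilon\in(0,1]$.

Write $3N+\xi_k$ and $3N+\zeta_k$ for the pooled counts at $A_k$ and $B_k$. By Bernstein's inequality, $\max_k(|\xi_k|+|\zeta_k|)=o_p(N)$. When $a_1=a_2=0$, the maximizing $a_k$ solves

$$(3N+\xi_k)\frac{e^{a_k}}{2+e^{a_k}}+(3N+\zeta_k)\frac{2e^{a_k}}{1+2e^{a_k}}=3N . \tag{8}$$

The two fractions are $\frac13+\frac29a_k+\frac1{27}a_k^2+O(|a_k|^3)$ and $\frac23+\frac29a_k-\frac1{27}a_k^2+O(|a_k|^3)$. Hence

$$a_k=-\frac{\xi_k+2\zeta_k}{4N}+O\Big(\frac{\xi_k^2+\zeta_k^2}{N^2}\Big).$$

Now $G'(0;\hat\Lambda)=\sum_k\{2N-2(3N+\xi_k)/(2+e^{a_k})\}$. From each summand subtract half of the left side of (8) minus its right side, and expand. Since $\sum_k(\xi_k+\zeta_k)=0$, the result is

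$$G'(0;\hat\Lambda)=\frac LR+\sum_k\frac{4\zeta_k^2-\xi_k^2}{48N}+O\Big(\sum_k\frac{|\xi_k|^3+|\zeta_k|^3}{N^2}\Big).$$

The last term is $O_p(m/\sqrt N)$. We have $E\xi_k^2/N\to8/3$ and $E\zeta_k^2/N\to5/3$. The terms of the middle sum are exchangeable, have bounded moments, and are asymptotically independent in pairs. By Chebyshev's inequality that sum is $m/12+o_p(m)$.

The quantity $-G''(t;\hat\Lambda)$ is the effective conductance between 1 and 2 for the conductances $\hat\Lambda\{p_j(\cdot,a)p_k(\cdot,a)\}$ at the maximizing $a$. Uniformly in $|t|\le N^{-1/2}$, these are $(1+o_p(1))\omega_{jk}$. It follows that

$$\hat\Delta-\Delta=L+\big(\tfrac1{12}+o_p(1)\big)mR,\qquad \frac{\hat\Delta-\Delta}{\sigma}\xrightarrow{\mathcal D}N(b,1),\quad b=\frac{\sqrt2\,\epsilon}{12}.$$

So the remainder in Theorem 1 has the right order, and $m^2R\to0$ cannot be weakened to boundedness. Next take $t=\sigma y$, with $y\ge0$ fixed and $\epsilon y$ small. By (4), the ratio in (5) tends to $\bar\Phi(y-b)/\bar\Phi(y)$. This exceeds one by at least a constant multiple of $\epsilon(1+y)$, which is the order of $m(\sqrt R+t)$.

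In this family $R_{\max}$ is of order $mR$, so a remainder of order $m\sqrt{RR_{\max}}$ is too large by a factor $\sqrt m$.

## 4 Discussion

The usual analysis first places the whole vector $\hat\psi$ near the truth and then expands the score. That is how the worst resistance enters. Our proof truncates the error vector, and uses the harmonicity of the voltage to show that the truncated coordinates have little effect on the pair of interest. The resulting bound on the profile score holds at every scale. It can therefore be used after a change of measure, which is what yields tail probabilities.

Several restrictions remain. Our mixing conditions are stronger than Geyer's ergodicity assumption, and the chains start in equilibrium. Theorem 2 does not cover chains that are only geometrically ergodic, or errors beyond the stated ranges, and its constants are not explicit. The quantities $R$ and $I(t)$ depend on the unknown distributions, and we have not studied their estimation. Optimality is claimed only for independent draws. When chains mix at different speeds, weighting them unequally can already reduce the variance (Doss and Tan, 2014).

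## A Proofs

We use the entropy inequality $Qf\le\mathrm{KL}(Q\|P)+\log Pe^f$ several times.

Call a measure $\Gamma$ *admissible* if it has mass $|n|$ and $\ell(\cdot\,;\Gamma)$ is bounded above. If $\Gamma=\sum_jn_jQ_j$ for probability measures $Q_j$, then $\ell(a;\Gamma)\le\sum_jn_jQ_j\log(1/p_j)$. So $\hat\Lambda$ is almost surely admissible. Since $P_j(1/p_j)\le|n|/n_j$, the entropy inequality shows that $\Lambda_{\mathbb Q}$ is admissible when $\mathrm{KL}(\mathbb Q\|\mathbb P)<\infty$.

For admissible $\Gamma$, the profile $G=G(\cdot\,;\Gamma)$ is finite and concave. Fix $t$, and let $a$ run through a maximizing sequence with $a_1=t$ and $a_2=0$. The Hessian of $\ell$ is bounded, so $\partial_j\ell(a)\to0$ for $j\ge3$. If $W$ is a limit point of the bounded sequence $\partial_1\ell(a)$, then

$$G(t+h)\ge G(t)+Wh-|n|h^2\qquad\text{for all }h .$$

Together with concavity, this shows that $G'(t)$ exists and equals $W$. The partial derivatives of $\ell$ sum to zero. Hence, uniformly over $w\in[-1,1]^m$,

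$$w\cdot\nabla\ell(a)=(w_1-w_2)G'(t)+o(1). \tag{9}$$

For $\kappa>0$ put

$$\mathcal U_\kappa=\{u\in[-1,1]^m:\mathcal E(u)\le\kappa\},\qquad \mathcal F_\kappa=\{\bar u,\ [u,w]:u\in\mathcal U_\kappa,\ w\in[-1,1]^m\}.$$

The first lemma is deterministic. Its proof borrows the truncated test functions and the Caccioppoli inequality of elliptic equations (see Stampacchia, 1965). Concerning $p$ and $\Lambda$, it uses only that $\Lambda p_j=n_j$ and that the network is connected.

**Lemma 1** *Let $\Gamma$ be admissible, put $Z=\Gamma-\Lambda$, and suppose that*

$$|Zf|\le\kappa/4\qquad\text{for all }f\in\mathcal F_\kappa. \tag{10}$$

*(a) Then $|G'(0;\Gamma)-Z\bar v|\le4\kappa$.*

*(b) If $\kappa R<1$, every maximizer $t$ of $G(\cdot\,;\Gamma)$ satisfies $t^2\le\kappa R$ and $|t-R\,Z\bar v|\le4\kappa R$.*

**Proof.** Define

$$\phi(y)=\max(-1,\min(1,y)),\qquad F=1-|\phi|,\qquad H=\phi-\tfrac12\phi|\phi| .$$

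Functions and products of vectors are taken coordinatewise.

*Scalar inequalities.* For real $\alpha,b$ put $y=\alpha-b$, $r=\phi(\alpha)-\phi(b)$ and $d=(e^y-1)r\ge0$. Since $|r|\le\min(|y|,2)$, we have $|e^y-1|\ge1-e^{-|r|}\ge\frac25|r|$. Thus

$$r^2\le\tfrac52d. \tag{11}$$

We claim that $F(\alpha)|e^y-1-r|\le\frac52d$. There are three cases.

- If $|\alpha|\ge1$, then $F(\alpha)=0$.
- If $|\alpha|<1$ and $|b|\le1$, then $r=y$, and $|e^y-1-y|\le y(e^y-1)=d$.
- If $|\alpha|<1<|b|$, then $F(\alpha)\le|r|$. The numbers $e^y-1$ and $r$ have the same sign, so the expression is at most $\max(d,r^2)$.

Also $|H(\alpha)-H(b)-F(\alpha)r|\le r^2/2$ and $|F(\alpha)-F(b)|\le|r|$. Therefore

$$\begin{aligned}|F(\alpha)(e^y-1)-H(\alpha)+H(b)|&\le4d,\\ |F(b)(e^y-1)-H(\alpha)+H(b)|&\le5d.\end{aligned} \tag{12}$$

*Inequalities at a point.* Given $a$, let $u=\phi(a)$ and $q=p(\cdot,a)$. At a point $x$, apply the scalar inequalities with $\alpha=a_k$ and $b=\log\sum_lp_le^{a_l}$. Then $q_k=p_ke^{y_k}$, so $\sum_kp_k(e^{y_k}-1)=0$ and

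$$D:=(q-p)\cdot u=\sum_kp_kd_k\ge0 .$$

By (11), $[u,u]\le\sum_kp_kr_k^2\le\frac52D$.

The first line of (12) shows that $(q-p)\cdot(vF(a))$ is within $4D$ of $\sum_kp_kv_k\{H(a_k)-H(b)\}$. The second shows that $|\sum_kp_k\{H(a_k)-H(b)\}|\le5D$. Consequently

$$\big|(q-p)\cdot(vF(a))-[H(a),v]\big|\le9D. \tag{13}$$

*The energy of the truncated error.* Take any $t$ with $tG'(t)\ge0$, and a maximizing sequence $a$ as above. Because $n\cdot w=\Lambda\bar w$, equation (9) becomes

$$(w_2-w_1)G'(t)=Z\bar w+\Gamma\{(q-p)\cdot w\}+o(1). \tag{14}$$

The choice $w=u$ gives $\Gamma D\le-Z\bar u+o(1)$.

Suppose $\mathcal E(u)=\lambda^2\kappa$ with $\lambda>1$. Then $u/\lambda\in\mathcal U_\kappa$, and (10) yields

$$\tfrac34\lambda^2\kappa\le\Gamma[u,u]\le\tfrac52\Gamma D\le\tfrac58\lambda\kappa+o(1).$$

This is impossible far enough along the sequence. So eventually $u\in\mathcal U_\kappa$, and (10) and (1) give

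$$\Gamma D\le\kappa/4+o(1),\qquad\phi(t)^2\le\kappa R. \tag{15}$$

The vector $H(a)$ is a 1-Lipschitz function of $u$, bounded by one, so it lies in $\mathcal U_\kappa$. So does $v|u|$. To see this, multiply the identity

$$(v_jw_j-v_kw_k)^2=v_jv_k(w_j-w_k)^2+(v_j-v_k)(v_jw_j^2-v_kw_k^2)$$

by $\omega_{jk}$ and sum, with $w=|u|$. This gives $\mathcal E(v|u|)\le\mathcal E(u)+\mathcal E(v,vu^2)$. The last term vanishes by (1), because $v_1=0$ and $u_2=0$.

*Linearization.* In (14) take $w=vF(a)=v-v|u|$, for which $w_1=0$ and $w_2=1$. By (13),

$$\big|G'(t)-Z\bar v-\mathcal E(H(a),v)\big|\le\big|Z\,\overline{v|u|}\big|+\big|Z[H(a),v]\big|+9\Gamma D+o(1)\le\tfrac{11}4\kappa+o(1).$$

By (1), $\mathcal E(H(a),v)=-H(t)/R$. By (15), $|H(t)-\phi(t)|\le\kappa R/2$. Hence

$$|G'(t)-Z\bar v+\phi(t)/R|\le4\kappa. \tag{16}$$

Part (a) is the case $t=0$. If $\kappa R<1$, then (15) cannot hold at $t=\pm1$, so $G'(1)<0<G'(-1)$. Every maximizer therefore lies in $(-1,1)$ and has $G'(t)=0$. Now (15) and (16) give (b). ∎

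Every $f\in\mathcal F_\kappa$ has $|f|\le1$ and $V(f)\le\kappa$, because

$$V(\bar u)\le\Lambda\sum_jp_j(\bar u-u_j)^2=\mathcal E(u),\qquad V([u,w])\le\Lambda\big([u,w]^2\big)\le\mathcal E(u). \tag{17}$$

Condition B thus implies

$$\log E\,e^{\lambda(\hat\Lambda-\Lambda)f}\le\tau\lambda^2\kappa\qquad(\kappa>0,\ f\in\mathcal F_\kappa,\ 0\le\lambda\le1/\tau). \tag{18}$$

**Lemma 2** *(a) There is a set $\mathcal N_\kappa\subset\mathcal F_\kappa$ with at most $e^{3m}$ elements such that, whenever (10) fails, $Zf>\kappa/8$ for some $f\in\mathcal N_\kappa$.*

*(b) If (18) holds, then $\Gamma=\Lambda_{\mathbb Q}$ satisfies (10) for every $\kappa>64\tau\,\mathrm{KL}(\mathbb Q\|\mathbb P)$.*

**Proof.** The set $\mathcal U_\kappa$ is the unit ball of a norm on $\mathbb R^m$. By the usual volume comparison, it has a $\frac12$-net in that norm with at most $5^m$ points. The supremum of a seminorm over $\mathcal U_\kappa$ is at most twice its maximum over the net. Let $\mathcal N_\kappa$ consist of $\pm\bar u$ and $[u,w]$, with $u$ in the net and $w\in\{-1,1\}^m$. Since $[u,w]$ is linear in $w$ and $5^m(2+2^m)\le e^{3m}$, part (a) follows.

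For (b), apply the entropy inequality and (18) with $\lambda=1/(8\tau)$. This gives $(\Lambda_{\mathbb Q}-\Lambda)f\le8\tau\,\mathrm{KL}(\mathbb Q\|\mathbb P)+\kappa/8$. The class $\mathcal F_\kappa$ is symmetric, so the same bound holds for the absolute value. ∎

**Proof of Theorem 1.** Markov's inequality and (18), with $\lambda=1/(16\tau)$, give

$$\mathbb P\{(\hat\Lambda-\Lambda)f>\kappa/8\}\le e^{-\kappa/(256\tau)}=\delta e^{-3m}\qquad(f\in\mathcal F_\kappa).$$

By Lemma 2(a), condition (10) holds for $\Gamma=\hat\Lambda$ with probability at least $1-\delta$. It makes no reference to the pair being compared. Lemma 1(b) completes the proof. ∎

For bounded real $g$, let $\mathbb Q_g$ be the law with density proportional to $\exp(\hat\Lambda g)$ with respect to $\mathbb P$. Write $\Lambda_g$, $\operatorname{Var}_g$ and $\operatorname{Cov}_g$ for the corresponding mean measure, variance and covariance. The next lemma uses the spectral method of Nagaev (1957).

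**Lemma 3** *Under Condition C there are $c_0,C>0$, depending only on $k_0$, such that the following hold for real $g$ with $\|g\|_\infty\le c_0$.*

*(a) The law of $X_{ij}$ under $\mathbb Q_g$ has a density with respect to $P_j$ that lies between $e^{-C\|g\|_\infty}$ and $e^{C\|g\|_\infty}$.*

*(b) For bounded real $f$,*

$$\operatorname{Var}_g\hat\Lambda f\le CV(f),\qquad|\operatorname{Var}_g\hat\Lambda f-\operatorname{Var}_0\hat\Lambda f|\le C\|g\|_\infty V(f).$$

*(c) If $|f|\le1$ and $s^2=\operatorname{Var}_g\hat\Lambda f>0$, the distribution function of $(\hat\Lambda-\Lambda_g)f/s$ under $\mathbb Q_g$ is uniformly within $CV(f)/s^3$ of $\Phi$.*

**Proof.** Consider one chain, of length $N$, and drop the index $j$. Allow $g$ to be complex, with small supremum norm. All operator bounds below hold on $L^1$, $L^\infty$ and $L^2$, the last by interpolation.

Condition C gives $\|K^k-\Pi\|\le C\gamma_0^k$, where $\gamma_0=2^{-1/k_0}$. Put $\gamma_1=(1+\gamma_0)/2$. The resolvent

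$$(\zeta-K)^{-1}=\frac{\Pi}{\zeta-1}+\sum_{k\ge0}\frac{K^k-\Pi}{\zeta^{k+1}}$$

is bounded by $C$ on the region $|\zeta|\ge\gamma_1$, $|\zeta-1|\ge(1-\gamma_1)/2$.

Let $T_gf=K(e^gf)$. By the Neumann series, the resolvent of $T_g$ exists on the same region and differs from that of $K$ by at most $C\|g\|_\infty$. The spectral projection $\Pi_g$ of $T_g$ near 1 is therefore within $C\|g\|_\infty$ of $\Pi$. It has rank one, with eigenvalue $\rho=1+O(\|g\|_\infty)$. Moreover

$$T_g^k=\rho^k\Pi_g+\frac1{2\pi i}\oint_{|\zeta|=\gamma_1}\zeta^k(\zeta-T_g)^{-1}d\zeta .$$

So $A=T_g/\rho$ satisfies, for some $\gamma_2<1$ depending only on $k_0$ and all $k\ge0$,

$$\|A^k-\Pi_g\|\le C\gamma_2^k,\qquad\|A^k-K^k\|\le C\|g\|_\infty .$$

Define $\alpha_k$ by $P(A^kf)=P(\alpha_kf)$, and put $\chi_k=A^k1$. The $L^1$ and $L^\infty$ bounds show that $\alpha_k$, $\chi_k$ and $P(A^N1)$ are all uniformly $1+O(\|g\|_\infty)$. In particular, $E\exp\sum_ig(X_i)=\rho^NP(A^N1)$ is not zero. The tilted density of $X_i$ is $\alpha_i\chi_{N-i}/P(A^N1)$, which proves (a).

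For $i\le l$ put $B(f,f')=P\{\alpha_if\,A^{l-i}(f'\chi_{N-l})\}$. The tilted covariance of $f(X_i)$ and $f(X_l)$, also for complex $g$, is

$$\frac{B(f,f)B(1,1)-B(f,1)B(1,f)}{B(1,1)^2}.$$

The numerator vanishes if $A^{l-i}$ is replaced by the rank-one operator $\Pi_g$. The covariance therefore has modulus at most $C\gamma_2^{l-i}Pf^2$. It is unchanged by centering $f$. Summing over $i$, $l$ and the independent chains gives

$$\Big|\partial_\zeta^2\log E\,e^{\hat\Lambda(g+\zeta f)}\big|_{\zeta=0}\Big|\le CV(f).$$

The derivative is analytic in $g$ along complex lines. By Cauchy's estimate, on a smaller ball it is Lipschitz in $g$ with constant $CV(f)$. This proves (b).

The same Lipschitz bound, applied between $g$ and $g+i\xi f$, gives

$$\big|\log E_ge^{i\xi(\hat\Lambda-\Lambda_g)f}+\tfrac12\xi^2s^2\big|\le C|\xi|^3V(f)$$

for real $\xi$ up to a small constant. For $|\xi|\le cs^2/V(f)$, the right side is at most $\xi^2s^2/4$. Esseen's smoothing inequality on this range proves (c). ∎

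**Lemma 4** *Assume Condition A. Let $\Gamma=\sum_jn_jQ_j$, where the $Q_j$ are probability measures with $e^{-\eta}\le dQ_j/dP_j\le e^\eta$. Then $\ell(\cdot\,;\Gamma)$ has a unique maximizer with $a_2=0$, and $\max a-\min a\le2\eta(m-1)$.*

**Proof.** Suppose the coordinates of $a$ in a nonempty proper subset $J$ exceed all the others by at least $\gamma>2\eta$. Put $\pi=\sum_Jp_j$ and $\pi'=\sum_Jp_j(\cdot,a)$. Then $(1-\pi)\pi'\ge e^\gamma\pi(1-\pi')$, and so

$$\sum_{j\in J}\partial_j\ell=\sum_{j\in J}n_jQ_j(1-\pi')-\sum_{j\notin J}n_jQ_j\pi'\le(e^\eta-e^{\gamma-\eta})\,\Lambda\{\pi(1-\pi')\}<0 .$$

The strict inequality uses Condition A. Thus closing any gap larger than $2\eta$ between consecutive ordered coordinates increases $\ell$. This gives existence and the bound. Condition A also makes $\ell$ strictly concave on $\{a_2=0\}$, which gives uniqueness. ∎

**Proof of Theorem 2.** As in Bahadur and Ranga Rao (1960), we change the measure so that an error of $t$ becomes typical. As in Daniels (1983), and in Micaletto (2026) for $m=2$, we read the error from the sign of a score. Here that score is the nonlinear profile score, and Lemma 1 is what controls it.

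Constants depend only on $k_0$ and $\beta$. Put $\theta_0=c_1/m$ in general, and $\theta_0=c_1$ for independent draws. The small constant $c_1$ is chosen after the other constants of Steps 1, 2 and 4, and $c$ is chosen after $c_1$. In particular, we may assume $0\le t<\beta\theta_0/4$. Integrating Lemma 3(b) twice shows that Condition B holds with $\tau\le C$.

*Step 1: the change of measure.* Given $(a,w,\theta)\in[-1,1]^m\times[0,1]^m\times[0,\theta_0]$, set $g=\theta\,p(\cdot,a)\cdot w$. Let $a'$ maximize $\ell(\cdot\,;\Lambda_g)$, with $a'_2=0$.

In the general case, Lemmas 3(a) and 4 give $\max a'-\min a'\le Cc_1\le1$. For independent draws, $\mathbb Q_g=\mathbb P_{e^g\mu}$ and $a'_j=\log P_2e^g-\log P_je^g$, so the same bound holds with the larger $\theta_0$.

Let $w'$ be the voltage for the conductances $\Lambda_g\{p_j(\cdot,a')p_k(\cdot,a')\}$. Let $\theta'$ be the point of $[0,\theta_0]$ nearest to $\theta+t-a'_1$. The map $(a,w,\theta)\mapsto(a',w',\theta')$ is continuous, since $a'$ and $w'$ are unique optimizers over compact sets. Brouwer's theorem provides a fixed point $(a^*,v^*,\theta)$. Write

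$$p^*=p(\cdot,a^*),\qquad f^*=p^*\cdot v^*,\qquad\mathbb Q^*=\mathbb Q_{\theta f^*},\qquad\Lambda^*=\Lambda_{\theta f^*}.$$

Other objects built from $p^*$ and $\Lambda^*$ also carry a star. The ratios $d\Lambda^*/d\Lambda$, $p_j^*/p_j$ and $\omega^*_{jk}/\omega_{jk}$, where defined, lie in $[e^{-\eta},e^\eta]$ for some $\eta\le Cc_1\le1$.

We must show that $a_1^*=t$. The minimizing property of the voltages gives

$$\mathcal E(v^*)\le e^{2\eta}/R,\qquad\mathcal E(v^*-v)=\mathcal E(v^*)-\mathcal E(v)\le C\eta/R .$$

Also $|(p^*-p)\cdot v^*|\le C\eta\,[v^*,v^*]^{1/2}$. Since $f^*-\bar v=(p^*-p)\cdot v^*+p\cdot(v^*-v)$, inequality (17) yields $V(f^*-\bar v)\le C\eta/R$.

Recall that $V(\bar v)\le1/R$ and $\operatorname{Var}_0\hat\Lambda\bar v=\sigma^2/R^2\ge\beta/R$. By Lemma 3(b) and polarization, there is $c_2\in(0,c_0]$ such that, for small $c_1$,

$$\frac\beta{2R}\le\operatorname{Cov}_g(\hat\Lambda f,\hat\Lambda f')\le\frac CR\qquad\big(f,f'\in\{\bar v,f^*\},\ \|g\|_\infty\le c_2\big). \tag{19}$$

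Take $c_1\le c_2/2$. Differentiation along the tilts $\lambda f^*$ gives

$$I^*:=\mathrm{KL}(\mathbb Q^*\|\mathbb P)=\int_0^\theta\lambda\operatorname{Var}_{\lambda f^*}(\hat\Lambda f^*)\,d\lambda\le\frac{C\theta^2}R \tag{20}$$

and $\beta\theta/2\le R(\Lambda^*-\Lambda)\bar v\le C\theta$. Lemmas 2(b) and 1(b) now imply

$$|a_1^*-R(\Lambda^*-\Lambda)\bar v|\le C\theta^2. \tag{21}$$

So $a_1^*\ge\beta\theta/4$ for small $c_1$.

If $\theta=\theta_0$, the fixed point equation would give $t\ge a_1^*\ge\beta\theta_0/4$, which is excluded. If $\theta=0$, it gives $t\le a_1^*=0$. In the interior it gives $a_1^*=t$. In every possible case, therefore,

$$a_1^*=t,\qquad\theta\le4t/\beta .$$

*Step 2: linearization at the new measure.* We have $\Lambda^*p_j^*=n_j$ and $\ell^*(a;\Gamma)=\ell(a^*+a;\Gamma)-\ell(a^*;\Gamma)$. So Lemma 1(a) applies to the starred objects. Whenever an admissible $\Gamma$ satisfies the starred form of (10),

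$$|G'(t;\Gamma)-(\Gamma-\Lambda^*)f^*|\le4\kappa. \tag{22}$$

The argument for (17), together with the ratio bounds of Step 1, gives $V(f)\le e^{2\eta}\kappa$ for $f\in\mathcal F^*_\kappa$. By Lemma 3(b), the starred form of (18) then holds under $\mathbb Q^*$ with a constant $\tau^*\le C$. We take $\tau^*\ge2/c_2$.

*Step 3: the exponent.* The law $\mathbb Q^*$ is feasible in (2). If $\mathbb Q$ is any feasible law, Lemma 2(b) and (22) give

$$(\Lambda_{\mathbb Q}-\Lambda^*)f^*\ge-256\tau^*\,\mathrm{KL}(\mathbb Q\|\mathbb Q^*).$$

Provided $256\tau^*c_1\le1$, it follows that

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathrm{KL}(\mathbb Q\|\mathbb Q^*)+I^*+\theta(\Lambda_{\mathbb Q}-\Lambda^*)f^*\ge I^* .$$

Thus $I(t)=I^*$.

To prove (4), note that $\operatorname{Var}_{\lambda\bar v}\hat\Lambda\bar v=(\sigma^2/R^2)(1+O(\lambda))$ by Lemma 3(b). Apply the entropy inequality to $\lambda(\hat\Lambda-\Lambda)\bar v$ with $\lambda=tR/\sigma^2\le t/\beta$. By (21),

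$$I(t)\ge\frac{\lambda(t-Ct^2)}R-\frac{\lambda^2\sigma^2}{2R^2}(1+C\lambda)\ge\frac{t^2}{2\sigma^2}(1-Ct).$$

For the reverse inequality, consider $\mathbb Q_{\lambda\bar v}$ with $\lambda=tR(1+C't)/\sigma^2$, where $C't\le1$. Its divergence from $\mathbb P$ is $\lambda^2\sigma^2(1+O(\lambda))/(2R^2)$. By Lemmas 2(b) and 1(b), the maximizer of $G(\cdot\,;\Lambda_{\lambda\bar v})$ is at least $\lambda\sigma^2/R-C\lambda^2$. This is at least $t$ if $C'$ is large and then $c$ is small. So $\mathbb Q_{\lambda\bar v}$ is feasible in (2), and (4) follows.

*Step 4: removal of the nonlinear part.* Put

$$S=(\hat\Lambda-\Lambda^*)f^*,\qquad W=G'(t;\hat\Lambda),\qquad\Omega=\{\hat\Delta-\Delta\ge t\}.$$

Then $d\mathbb P/d\mathbb Q^*=e^{-I(t)-\theta S}$. Concavity gives $\{W>0\}\subset\Omega\subset\{W\ge0\}$. Hence $\Omega$ and $\{S\ge0\}$ differ only within the event

$$\Omega_0=\{|S|\le|W-S|\}.$$

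For integers $k\ge0$ let $J_k=\{k\le|S|<k+1\}$. Lemma 3(c) and (19) imply

$$\mathbb Q_g(J_k)\le C\sqrt R\qquad\text{whenever }\|g\|_\infty\le c_2. \tag{23}$$

Let $k\ge1$ and $\kappa=k/5$. On $J_k\cap\Omega_0$ we have $|W-S|>4\kappa$. By (22) and Lemma 2(a), some $f\in\mathcal N_\kappa^*$ then has $(\hat\Lambda-\Lambda^*)f>\kappa/8$.

For each $f\in\mathcal N^*_\kappa$ we tilt a second time, with $\lambda=1/(16\tau^*)$. This retains the factor $\sqrt R$ of (23):

$$\begin{aligned}\mathbb Q^*\big(J_k,\ (\hat\Lambda-\Lambda^*)f>\kappa/8\big)&\le e^{-\lambda\kappa/8}\;E^*e^{\lambda(\hat\Lambda-\Lambda^*)f}\;\mathbb Q_{\theta f^*+\lambda f}(J_k)\\&\le C\sqrt R\,e^{-\kappa/(256\tau^*)}.\end{aligned}$$

With $c_3=1/(1280\tau^*)$, we obtain for all $k\ge0$

$$\mathbb Q^*(J_k\cap\Omega_0)\le C\sqrt R\,\min(1,e^{3m-c_3k}).$$

Take $c_1\le c_3/2$, multiply by $e^{\theta(k+1)}$ and sum over $k$. The result is

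$$E^*\big(e^{\theta|S|}1_{\Omega_0}\big)\le Cm\sqrt R\,e^{Cm\theta}. \tag{24}$$

Consequently

$$|\mathbb P(\Omega)-\mathbb P(S\ge0)|\le Cm\sqrt R\,e^{Cm\theta}e^{-I(t)}. \tag{25}$$

*Step 5: the linear part.* Let $s^2=\operatorname{Var}^*S$, which is of order $1/R$ by (19). Define

$$M(y)=e^{y^2/2}\bar\Phi(y)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-yx-x^2/2}\,dx .$$

The function $x\mapsto e^{-\theta x}1\{x\ge0\}$ has total variation at most 2. Lemma 3(c) therefore gives

$$e^{I(t)}\,\mathbb P(S\ge0)=E^*\big(e^{-\theta S}1\{S\ge0\}\big)=M(\theta s)+O(\sqrt R).$$

By (20) and Lemma 3(b), $\sqrt{2I(t)}=\theta s(1+O(\theta))$. Since $|M'(y)|\le y^{-2}$, replacing $\theta s$ by $\sqrt{2I(t)}$ changes $M$ by $O(1/s)$. When $\theta=0$ there is no change. Thus

$$\big|\mathbb P(S\ge0)-\bar\Phi\big(\sqrt{2I(t)}\big)\big|\le C\sqrt R\,e^{-I(t)}.$$

Together with (25) and $\theta\le4t/\beta$, this proves (3) and its extension for independent draws.

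Finally, $e^{-y^2/2}\le C(1+y)\bar\Phi(y)$ for $y\ge0$, and $\sqrt{2I(t)}\le Ct/\sqrt R$. So (3) implies (5). ∎

**Proof of Theorem 3.** Let $\mu'$ have negative log normalizing constants $\psi'$ and distributions $P'_j$, and put $\Lambda'=\sum_jn_jP'_j$. Then $n_jP_j'=p_j(\cdot,\psi'-\psi)\Lambda'$, so $\psi'-\psi$ maximizes $\ell(\cdot\,;\Lambda')$. Hence $\Delta(\mu')-\Delta$ maximizes $G(\cdot\,;\Lambda')$, and every competitor of finite divergence in (6) is feasible in (2).

For independent draws, the minimizer $\mathbb Q^*$ of (2) is $\mathbb P_{\mu_t}$ with $d\mu_t=e^{\theta f^*}d\mu$. Here $0\le\theta f^*\le4t/\beta$ and $\Delta(\mu_t)-\Delta=a_1^*=t$. This proves (6).

Let $\tilde\Omega=\{\tilde\Delta\ge\Delta+t\}$. The factor $e^{-\theta S}$ is at least one where $S<0$ and at most one where $S\ge0$. Therefore

$$\mathbb P(\tilde\Omega)-\mathbb P(S\ge0)\ge e^{-I(t)}\big\{\mathbb Q^*(\tilde\Omega)-\mathbb Q^*(S\ge0)\big\}\ge-\big(\varepsilon+C\sqrt R\big)e^{-I(t)},$$

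where the last step uses Lemma 3(c). Combining this with (25) gives (7).

Lastly, (24) and Lemma 3(c) give $\mathbb Q^*(\Omega)\ge\mathbb Q^*(S\ge0)-\mathbb Q^*(\Omega_0)\ge\frac12-Cm\sqrt R$. ∎

## References

Almudevar, A., Field, C. and Robinson, J. (2000) The density of multivariate M-estimates. *Ann. Statist.* **28**, 275–297.

Bahadur, R. R. (1960) On the asymptotic efficiency of tests and estimates. *Sankhyā* **22**, 229–252.

Bahadur, R. R. and Ranga Rao, R. (1960) On deviations of the sample mean. *Ann. Math. Statist.* **31**, 1015–1027.

Bennett, C. H. (1976) Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.* **22**, 245–268.

Daniels, H. E. (1983) Saddlepoint approximations for estimating equations. *Biometrika* **70**, 89–96.

Doss, H. and Tan, A. (2014) Estimates and standard errors for ratios of normalizing constants from multiple Markov chains via regeneration. *J. R. Statist. Soc.* B **76**, 683–712.

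Geyer, C. J. (1991) Reweighting Monte Carlo mixtures. Technical Report No. 568, School of Statistics, University of Minnesota.

Gill, R. D., Vardi, Y. and Wellner, J. A. (1988) Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.* **16**, 1069–1112.

Jensen, J. L. and Wood, A. T. A. (1998) Large deviation and other results for minimum contrast estimators. *Ann. Inst. Statist. Math.* **50**, 673–695.

Jiang, B., Sun, Q. and Fan, J. (2018) Bernstein's inequalities for general Markov chains. arXiv:1805.10721.

Kester, A. D. M. and Kallenberg, W. C. M. (1986) Large deviations of estimators. *Ann. Statist.* **14**, 648–664.

Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D. and Tan, Z. (2003) A theory of statistical models for Monte Carlo integration (with discussion). *J. R. Statist. Soc.* B **65**, 585–618.

Li, X. S., Van Koten, B., Dinner, A. R. and Thiede, E. H. (2023) Understanding the sources of error in MBAR through asymptotic analysis. *J. Chem. Phys.* **158**, 214107.

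Micaletto, G. (2026) Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.

Nagaev, S. V. (1957) Some limit theorems for stationary Markov chains. *Theory Probab. Appl.* **2**, 378–406.

Pfanzagl, J. (1970) On the asymptotic efficiency of median unbiased estimates. *Ann. Math. Statist.* **41**, 1500–1509.

Roy, V., Tan, A. and Flegal, J. M. (2018) Estimating standard errors for importance sampling estimators with multiple Markov chains. *Statist. Sinica* **28**, 1079–1101.

Shirts, M. R. and Chodera, J. D. (2008) Statistically optimal analysis of samples from multiple equilibrium states. *J. Chem. Phys.* **129**, 124105.

Stampacchia, G. (1965) Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier* **15**, 189–257.

Vardi, Y. (1985) Empirical distributions in selection bias models. *Ann. Statist.* **13**, 178–203.
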